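# Adaptive Posterior Contraction Rates in Semiparametric Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norets and Shimizu (2024) model the utility shocks in a dynamic discrete choice model by location-scale mixtures of Gumbel distributions. They prove that the posterior for the choice probabilities is consistent when the observed state space is finite. We obtain contraction rates for an arbitrary state space. If the shock density has smoothness $\alpha\ge0$ and the differences of choice specific values range over a set of dimension $r$, the rate is $n^{-(\alpha+r)/(2\alpha+3r)}$ up to a logarithmic factor. The prior depends on neither $\alpha$ nor $r$, and the exponent is at least $1/3$ for any number of states and alternatives. The result holds for inverse gamma priors on the scales and, under one additional condition, for the original log-normal priors. A lower bound shows that no estimator improves the exponent. For a finite state space, the rate is $\sqrt{\log n/n}$ for every shock density.

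## 1. Introduction

In a dynamic discrete choice model, an agent repeatedly selects one of finitely many alternatives and takes into account the effect of each selection on future states. The econometrician sees the choices and a part of the state. The unseen part is a vector of utility shocks. Since Rust (1987), these shocks have usually been given an extreme value distribution for computational reasons, although estimates and counterfactuals can be sensitive to this choice.

Several papers relax the distributional assumption. Norets and Tang (2014) develop inference for dynamic binary choice with finitely many observed states. Norets and Shimizu (2024), hereafter NS, treat multinomial choice by placing a prior on finite mixtures of Gumbel distributions. Their Theorem 1 shows that the posterior for the conditional choice probabilities (CCPs) is consistent when the observed state space is finite. It gives no rate. For continuous states, NS outline an extension to consistency in the weak topology.

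Related results are available for static models. De Blasi, James and Lau (2010) prove posterior consistency for nonparametric mixed logit models. Tamer and Walker (2026) obtain rates for Gaussian process priors placed directly on reduced form choice probabilities. Gao and Wellner (2013) show that the maximum likelihood estimator in the multivariate current status model converges at the rate $n^{-1/3}$, up to logarithms, in every dimension. That is a static, frequentist counterpart of our case $\alpha=0$. For density estimation by mixtures, adaptive rates are due to Rousseau (2010), Kruijer, Rousseau and van der Vaart (2010), and Shen, Tokdar and Ghosal (2013).

In this paper, we strengthen the theorem of NS to an adaptive and nearly minimax contraction rate in a mean square norm, for any measurable state space. Up to logarithms, the rate is
$$n^{-(\alpha+r)/(2\alpha+3r)}.$$
Here $\alpha$ is the smoothness of the shock density, and the effective dimension $r$ is at most $J$ when there are $J+1$ alternatives. This is faster than the rate $n^{-\alpha/(2\alpha+J)}$ for estimating the shock density from directly observed shocks. For $r>1$ it is also faster than the usual regression rate for an $(\alpha+1)$-smooth function of $r$ variables.

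The main step is an approximation that uses two scales. Wide Gumbel components approximate the shock distribution from below. The small nonnegative remainder is then approximated by narrow components placed on a point set of low discrepancy.

The paper proceeds as follows. Sections 2 and 3 describe the model and the priors. Section 4 presents the results. Section 5 extends them to estimated transition probabilities. Proofs are in the appendix.

## 2. General Model Setup

The observed state $x$ belongs to a measurable space $X$, and the alternatives are $0,1,\ldots,J$. Alternative $j$ pays $u(x,j;\theta)+\epsilon_j$, where $\theta\in\mathbb R^{d_\theta}$ collects the parameters left free by normalizations. We set $\epsilon_0=0$. The vectors $\epsilon=(\epsilon_1,\ldots,\epsilon_J)$ are i.i.d. over time and independent of the current state and the past. Their distribution $F$ has a Lebesgue density. After choice $j$ at state $x$, the next state is drawn from $G_x^j$. The kernel $G$ and the discount factor $\beta\in[0,1)$ are known.

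Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|_1$ is the total variation norm. Every vector in $\mathbb R^J$ is given a zeroth coordinate equal to $0$. For $v\in\mathbb R^J$ and a finite signed measure $H$, define
$$E_d(v)=\{\epsilon:\ v_d+\epsilon_d\ge v_j+\epsilon_j\ \ \forall j\},\qquad p_d(v;H)=H(E_d(v)),$$
$$\psi(v,\epsilon)=\max_{0\le j\le J}(v_j+\epsilon_j)-\max_{0\le j\le J}\epsilon_j,\qquad W(v;H)=\int\psi(v,\epsilon)\,dH(\epsilon).$$
Then $|W(v;H)|\le|v|\,\|H\|_1$. If $H$ has a density, dominated convergence gives the familiar identity (McFadden, 1981)
$$\partial W(v;H)/\partial v_d=p_d(v;H),\quad d=1,\ldots,J,\qquad W(0;H)=0. \tag{1}$$

For bounded measurable $u$, the Bellman equation can be written as
$$U_j(x)=u(x,j;\theta)+\beta G_x^jQ,\qquad v_j(x)=U_j(x)-U_0(x),\qquad Q(x)=U_0(x)+W(v(x);F).$$
It is a contraction in $Q$, and its unique bounded solution satisfies $|U_j|\le\sup|u|/(1-\beta)$. If $F$ has a finite mean, $Q$ differs from the usual *Emax* function by a constant, which does not affect choices. We call $v(x)=v(x;\theta,F)$ the *index*. The CCPs are
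$$p(d|x;\theta,F)=p_d(v(x;\theta,F);F),$$
and $P(\theta,F)$ denotes their collection.

The data $D^n$ consist of $n$ i.i.d. trajectories $(x_t,d_t)_{t=1}^T$ generated under $(\theta_0,F_0)$. The length $T$ is fixed, and the distribution of $x_1$ does not depend on the parameters. The likelihood of one trajectory is
$$q_{\theta,F}=\prod_{t=1}^Tp(d_t|x_t;\theta,F).$$
This is a probability density with respect to the measure $\lambda$ formed from the initial distribution, the transitions, and counting measure on the choices.

We write $P_0,p_0,q_0,Q_0,v^0$ for the data generating objects and $\mathbb E_0$ for the corresponding expectation. CCPs are compared in the norm
$$\|P-P'\|^2=\sum_{t=1}^T\mathbb E_0\sum_{d=0}^J\big[p(d|x_t)-p'(d|x_t)\big]^2 .$$
If $X$ is finite and every state is visited with positive probability, this norm is equivalent to the Euclidean norm used by NS.

## 3. Semiparametric Model and Priors

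Let $\phi(z)=\exp(-z-\gamma-e^{-z-\gamma})$ be the Gumbel density with mean zero, where $\gamma$ is Euler's constant. Let $Z\in\mathbb R^J$ have independent coordinates with this density. Denote the density of $\mu+\sigma Z$ by $\phi(\cdot;\mu,\sigma)$, and put $\phi_\sigma=\phi(\cdot;0,\sigma)$. The model of NS is
$$F=\sum_{k=1}^m\omega_k\,\phi(\cdot;\mu_k,\sigma_k),\qquad \sigma_k=\sigma\tilde\sigma_k, \tag{2}$$
$$\Pi(m)\propto e^{-\underline A\,m(\log m)^\tau},\qquad \omega\mid m\sim\text{Dirichlet}(\underline a/m,\ldots,\underline a/m),$$
with $\underline A,\underline a>0$ and $\tau\ge0$.

The parameters $\theta,\sigma,\mu_1,\tilde\sigma_1,\mu_2,\tilde\sigma_2,\ldots$ are independent of each other and of $(m,\omega)$. The pairs $(\mu_k,\tilde\sigma_k)$ are identically distributed. The priors for $\theta$ and $\mu_k$ have continuous positive densities and a finite exponential moment. We consider two priors for the scales.

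* **Log-normal.** The priors for $\log\sigma$ and $\log\tilde\sigma_k$ are finite mixtures of normals, as in the applications in NS.
* **Inverse gamma.** The priors for $1/\sigma$ and $1/\tilde\sigma_k$ are gamma distributions.

## 4. Approximation Results and Asymptotics

### 4.1. Approximation Results

**Assumption 1 (payoffs).** For some $\bar u$ and all $x,j,\theta,\theta'$,
$$|\theta_0|\le\bar u,\qquad |u(x,j;\theta_0)|\le\bar u,\qquad |u(x,j;\theta)-u(x,j;\theta')|\le\bar u|\theta-\theta'|.$$

Put $R=\lceil2\bar u/(1-\beta)\rceil+1$, so that $|v^0(x)|\le R-1$. Also put $R_1=J(2R+4)+1$ and $\ell(z)=(1+|z|)^{-J-1}$.

**Assumption 2 (smoothness $\alpha\ge0$).** $F_0$ has a density $f_0$, and the following holds for some $A$.

* If $\alpha=0$, the densities of $\epsilon_j-\epsilon_d$, $j\ne d$, are bounded by $A$, and $p_0(d|x)\ge1/A$ for all $d,x$.
* If $\alpha>0$, then $f_0\ge1/A$ on $[-R_1,R_1]^J$. With $s=\lceil\alpha\rceil-1$, the partial derivatives of $f_0$ of orders $0,\ldots,s$ are bounded in absolute value by $A\ell$. Those of order $s$ satisfy $|\partial^lf_0(z+y)-\partial^lf_0(z)|\le A\ell(z)|y|^{\alpha-s}$ for $|y|\le1$.

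Polynomial tails are allowed. The condition for $\alpha>0$ implies the one for $\alpha=0$ with another constant. Indeed, the integrals of $\ell$ over hyperplanes are bounded, and $E_d(v)\cap[-R_1,R_1]^J$ contains a unit cube whenever $|v|\le R$.

**Assumption 3 (dimension $r\in[1,J]$).** For every $h\in(0,1]$, the set $V=\{v^0(x):x\in X\}$ can be covered by at most $Ah^{-r}$ balls of radius $h$ centered in $V$.

Since $V$ is bounded, Assumption 3 always holds with $r=J$. It holds with a smaller $r$, for every $F_0$, if $X\subset\mathbb R^r$ is bounded and $u$ and $G_x^j$ are Lipschitz in $x$, the latter in total variation.

Below, $C$ and $c$ are positive constants that may change from line to line. In Lemmas 2–4 and Theorem 1, constants and thresholds depend only on $J,T,d_\theta,\beta$, the prior, and the constants in the assumptions. They do not otherwise depend on $X$, $G$, or $(\theta_0,F_0)$.

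The first lemma refines Lemma 2 of NS. It shows that the index depends on $F$ only through $W$.

**Lemma 1.** *Let $(Q,v)$ and $(Q',v')$ solve the Bellman equations for $(u,F,G)$ and $(u',F',G')$. Then*
$$\sup_x|v(x)-v'(x)|\le\frac2{1-\beta}\Big\{\sup|u-u'|+\sup_{x,j}|(G_x^j-G_x'^j)Q'|+\sup_x|W(v'(x);F-F')|\Big\}.$$
*If the densities of all $\epsilon_j-\epsilon_d$, $j\neq d$, under a nonnegative measure $H$ are bounded by $a$, then $p_d(\cdot;H)$ is Lipschitz with constant $2Ja$.*

The next lemma separates a smooth part from a small remainder. It is essential that both are nonnegative.

**Lemma 2.** *Suppose Assumption 2 holds with $\alpha>0$. For all small $h$ there are nonnegative measures $\Lambda$ on $[-R_1,R_1]^J$ and $H$ on $\mathbb R^J$ such that (i) their masses sum to one; (ii) $H$ has a density bounded by $Ch^\alpha\ell$; (iii) for all $d$ and $|v|\le R$,*
$$|p_d(v;\phi_h*\Lambda+H-F_0)|\le Ce^{-1/h}.$$

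The remainder is approximated by an adaptation of Beck's (1984) construction of point sets with low discrepancy; see also Aistleitner and Dick (2014).

**Lemma 3.** *Let $H$ be a nonnegative measure whose mass and whose densities of $\epsilon_j-\epsilon_d$, $j\ne d$, are bounded by $a$. Let $N\ge4$ be a power of two. There is a nonnegative measure $H'$ of the same mass, supported on at most $CN$ points of $[-R_1,R_1]^J$, such that for all $d$ and $|v|\le R$,*
$$|p_d(v;\phi_{1/N}*H'-H)|\le Ca\,(\log N)^{2J}/N .$$

With $a$ of order $h^\alpha$ and $N$ of order $h^{-r}$, the gains from the two lemmas multiply. The idea is analogous to separation of the main part in Monte Carlo integration (Bakhvalov, 1959).

**Lemma 4.** *Suppose Assumptions 1–3 hold. For all small $h$ there is a Gumbel mixture $F^*$ with at most $Ch^{-r}\log^J(1/h)$ components, locations in $[-R_1,R_1]^J$, and scales in $[h^r/2,h]$, that has the following property. If $|\theta-\theta_0|+\|F-F^*\|_1\le h^{\alpha+r}$, then*
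$$\sup_{d,x}|p(d|x;\theta,F)-p_0(d|x)|\le Ch^{\alpha+r}\log^{2J}(1/h).$$

### 4.2. Posterior Contraction Rates

Log-normal priors give relatively large probability to extremely small scales. The following condition makes such scales harmless. It is not needed for inverse gamma priors.

**Assumption 4.** There is $\kappa\in(0,1]$ such that for every $\theta$, every mixture $F$ in (2), all $t$ and $j\ne d$, and every interval $I$,
$$\Pr\nolimits_0\{v_j(x_t;\theta,F)-v_d(x_t;\theta,F)\in I\}\le A\,\mathrm{length}(I)^\kappa .$$

For example, let $x=(y,z)$, where the scalar $z$ does not affect transitions and has a bounded conditional density given $y$. If $u(x,j;\theta)=\tilde u(y,j;\theta)+c_jz$ with fixed distinct $c_j$, then $v_j-v_d$ equals $(c_j-c_d)z$ plus a function of $y$. Hence the assumption holds with $\kappa=1$.

**Theorem 1.** *Let $X$ be any measurable space, let Assumptions 1–3 hold, and put*
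$$\delta_n=n^{-\frac{\alpha+r}{2\alpha+3r}}(\log n)^{2J+(\tau+1)/2}.$$
*Suppose that either (i) the scale priors are inverse gamma, or (ii) they are log-normal and Assumption 4 holds. Then there are $M$ and $n_0$ such that for $n\ge n_0$,*
$$\mathbb E_0\,\Pi\big(\theta,F:\ \|P(\theta,F)-P_0\|>M\delta_n\ \big|\ D^n\big)\le4/n^2. \tag{3}$$
*In particular, this posterior probability converges to zero almost surely. For log-normal priors without Assumption 4, the same conclusions hold with $n^{1/4}\delta_n^{3/2}$ in place of $\delta_n$.*

The prior uses neither $\alpha$ nor $r$, so the rate is adaptive in both. Up to logarithms, $\delta_n$ is at most $n^{-1/3}$, and its exponent tends to $1/2$ as $\alpha$ grows. The rate in the last sentence of the theorem is at most $n^{-1/4}$ up to logarithms. We do not know whether it can be improved without Assumption 4.

Since $M$ and $n_0$ do not depend on $X$, the bound in case (i) also holds uniformly over discretizations of a continuous state that satisfy Assumptions 1–3 with common constants.

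### 4.3. Lower Bound

The exponent in $\delta_n$ cannot be improved, even when $\theta_0$ is known. This holds for any discount factor and any transitions, provided the index varies in $r$ of its coordinates.

**Theorem 2.** *Let $r\in\{1,\ldots,J\}$ and $\alpha\ge0$. Suppose (i) Assumptions 1 and 2 hold, and $f_0\ge1/A$ on $[-R_1,R_1]^J$; (ii) for some $t$, the distribution of $(v_1^0(x_t),\ldots,v_r^0(x_t))$ is bounded below by a positive multiple of Lebesgue measure on a cube. Let $\mathcal F$ be the set of $F$ for which $(\theta_0,F)$ satisfies Assumption 2 with constant $2A$. Then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat P}\ \sup_{F\in\mathcal F}\ \Pr\nolimits_{\theta_0,F}\Big(\|\hat P-P(\theta_0,F)\|\ge c\,n^{-\frac{\alpha+r}{2\alpha+3r}}\Big)>0,$$
*where the infimum is over all estimators based on $D^n$.*

The CCPs are uniformly bounded away from zero on $\mathcal F$. Therefore the norms $\|\cdot\|$ computed under different members of $\mathcal F$ are uniformly equivalent. If $r=J$, or in the Lipschitz case described after Assumption 3, Theorem 1 holds uniformly on $\mathcal F$. The two theorems then identify the minimax rate up to a logarithmic factor.

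### 4.4. Finite State Space

In the setting of NS, the rate is nearly parametric and no smoothness, moment, or positivity condition is needed.

**Theorem 3.** *Suppose $X$ is finite and $F_0$ has a density.*

*(a) Under Assumption 1 and either prior of Section 3, (3) holds with $\delta_n=\sqrt{\log n/n}$. Here $M$ and $n_0$ may depend on the model and on $(\theta_0,F_0)$.*

*(b) Suppose only that $u$ is continuous in $\theta$ and that, for every finite Gumbel mixture, the prior charges every joint neighborhood of $\theta_0$ and the mixture's parameters. Then $\Pi(\|P(\theta,F)-P_0\|>\delta\mid D^n)\to0$ almost surely for every $\delta>0$.*

Part (b) contains Theorem 1 of NS. The proof builds on the moment matching idea in their Lemma 5.

## 5. Extensions

In practice, $G$ is estimated in a first stage. NS leave aside the nonparametric treatment of $G$ for continuous states. Our argument covers a plug-in estimate and requires accuracy only for the conditional expectations of the single function $Q_0$.

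**Corollary 1.** *Suppose the CCPs in the likelihood and in $P(\theta,F)$ are computed with a transition kernel $\hat G$ that is nonrandom or independent of $D^n$. Suppose that*
$$\sup_{x,j}|(\hat G_x^j-G_x^j)Q_0|\le e_n\le n^{-c_0}$$
*for some $c_0>0$. Under the conditions of Theorem 1(i) or (ii), with Assumption 4 imposed on the indices computed with $\hat G$, the bound (3) holds conditionally on $\hat G$ with*
$$\delta_n=\max\big\{n^{-\frac{\alpha+r}{2\alpha+3r}},\,e_n\big\}(\log n)^{2J+(\tau+1)/2}.$$

## 6. Conclusion

Gumbel mixture posteriors estimate the CCPs of a dynamic discrete choice model at the minimax rate, up to logarithms, without knowledge of the smoothness or the effective dimension. The logarithmic factors have not been optimized. As in NS, the results concern the CCPs. They do not describe the shape of the posterior within the identified set for $(\theta,F)$.

## Appendix. Proofs and Intermediate Results

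The auxiliary Lemmas 5–7 are stated and proved at the end. We use three known results.

* **Moment matching** (Richter, 1957). Given a finite nonnegative measure on a set and $L$ integrable functions, there is a nonnegative measure on at most $L$ points of that set with the same $L$ integrals.
* **Rounding** (Beck and Fiala, 1981; Lemma 1 in Aistleitner and Dick, 2014). Consider finitely many nonnegative numbers and a family of subsets of their indices, with each index in at most $\Delta$ subsets. Each number can be rounded up or down to an integer so that the sum over every subset changes by at most $2\Delta$.
* **Tests** (Le Cam and Birgé; see Ghosal and van der Vaart, 2017, Appendix D). Let $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. For densities $q_0,q_1$ and $n$ i.i.d. observations, there is a test of $q_0$ against $\{q:d_H(q,q_1)\le d_H(q_0,q_1)/2\}$ with both error probabilities at most $e^{-nd_H^2(q_0,q_1)/8}$.

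We also use the elementary facts
$$p_d(v;\phi_h*H)=\mathbb E\,p_d(v+hZ;H),\qquad \Pr(|Z|>y)\le Ce^{-y}. \tag{4}$$

### Proof of Lemma 1

Let $e$ be the sum of the first two terms in braces, and let $w$ be the third. The definition of $U$ gives
$$\sup|U-U'|\le e+\beta\sup|Q-Q'|.$$
The quantity $U_0+W(v;F)=\int[\max_j(U_j+\epsilon_j)-\max_j\epsilon_j]\,dF$ is 1-Lipschitz in $U$. Hence $\sup|Q-Q'|\le\sup|U-U'|+w$. It follows that $\sup|U-U'|\le(e+w)/(1-\beta)$, and $|v-v'|\le2|U-U'|$ gives the first claim.

For the second claim, the symmetric difference of $E_d(v)$ and $E_d(v')$ is contained in a union of $J$ sets. Each of them restricts one difference $\epsilon_j-\epsilon_d$ to an interval of length at most $2|v-v'|$. ∎

### Proof of Lemma 2

We first correct the bias of the kernel, as is customary in adaptive mixture approximation (Rousseau, 2010; Kruijer et al., 2010). There is a signed measure $\nu$ on $\{0,\ldots,s\}^J$ such that $\nu*\phi_1$ has mass one and zero moments of orders $1,\ldots,s$. For $J=1$, these requirements determine the moments of $\nu$ of orders $0,\ldots,s$ through a triangular system, and a Vandermonde system then gives its weights. For general $J$, take the product measure.

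Put $g(z)=\int f_0(z-hy)\,d\nu(y)$, so that
$$\phi_h*g(z)=\int f_0(z-hy)\,(\nu*\phi_1)(y)\,dy.$$
The weight $\ell$ satisfies
$$(1+|y|)^{-J-1}\le\ell(z+y)/\ell(z)\le(1+|y|)^{J+1}. \tag{5}$$
By Assumption 2 and (5), $f_0(z+y)$ differs from its Taylor polynomial of degree $s$ at $z$ by at most $C\ell(z)|y|^\alpha(1+|y|)^{J+1}$. For $|y|\le1$ this is Taylor's theorem. For $|y|>1$, bound the function and the polynomial separately. Since $\nu*\phi_1$ has exponential tails and $\nu$ has mass one, for small $h$,
$$|\phi_h*g-f_0|\le C_1h^\alpha\ell,\qquad |g-f_0|\le Ch^{\min(\alpha,1)}\ell .$$

By (5), $c_1\ell\le\phi_h*\ell\le C\ell$ for $h\le1$. Define $\tilde g=g-(C_1/c_1)h^\alpha\ell$. Then
$$0\le f_0-\phi_h*\tilde g\le Ch^\alpha\ell,\qquad|\tilde g-f_0|\le Ch^{\min(\alpha,1)}\ell .$$
Let $H$ have density $f_0-\phi_h*\tilde g$. This gives (ii).

The function $\tilde g$ may be negative in the tails. Let $\Lambda$ be the image of the signed measure $\tilde g(z)dz$ under the map $\Phi$ of Lemma 5. Taking the image preserves mass, which gives (i). On each unit cube of $B$, the density of $\Lambda$ is the sum of the translates of $\tilde g$ from the cubes mapped onto it, and these include the cube itself. Since $f_0\ge0$ everywhere and $f_0\ge1/A$ on $B$, this density is at least
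$$\frac1A-Ch^{\min(\alpha,1)}\sum_{z\in\mathbb Z^J}\ \sup_{z+[0,1)^J}\ell .$$
The series converges, so $\Lambda\ge0$ for small $h$.

By Lemma 5, $p_d(v;\Lambda)=p_d(v;\tilde g)$ for $|v|\le R+1$. Thus for $|v|\le R$, (4) gives
$$|p_d(v;\phi_h*\Lambda-\phi_h*\tilde g)|\le2\|\tilde g\|_1\Pr(h|Z|>1)\le Ce^{-1/h}.$$
This is (iii). ∎

### Proof of Lemma 3

Write $N=2^b$. Partition the real line into $N$ consecutive intervals: two half-lines and $N-2$ equal intervals whose union is $(-2R-3,2R+3]$. Number them $1,\ldots,N$. A *block* is the union of the intervals numbered $i2^k+1,\ldots,(i+1)2^k$, where $0\le k\le b$ and $0\le i<2^{b-k}$. A *box* is a set
$$\{\epsilon:\ \epsilon_j-\epsilon_d\in I_j\ \ \forall j\ne d\},$$
where $d\in\{0,\ldots,J\}$ and the $I_j$ are blocks. Every point lies in at most $\Delta=(J+1)(b+1)^J$ boxes, and $\mathbb R^J$ is itself a box.

The boxes generate a finite partition of $\mathbb R^J$. Move the $H$-mass of each nonempty cell to one point of that cell. By the rounding theorem, these masses can be rounded to multiples of $a/N$ so that the mass of every box changes by at most $2\Delta a/N$.

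The rounded measure has mass at most $a+2\Delta a/N$, so it has at most $N+2\Delta\le CN$ atoms. Restore the total mass of $H$ by scaling down or by adding one atom. The result $H''$ differs from $H$ by at most $4\Delta a/N$ on every box.

Let $|v|\le R+1$. In
$$E_d(v)=\{\epsilon:\ \epsilon_j-\epsilon_d\le v_d-v_j\ \ \forall j\ne d\},$$
move each threshold to the left or to the right endpoint of its interval. This gives sets $E^-\subset E_d(v)\subset E^+$ with $H(E^+\setminus E^-)\le Ca/N$. Each of $E^\pm$ is a disjoint union of at most $b^J$ boxes. Therefore
$$|p_d(v;H''-H)|\le Cab^{2J}/N,\qquad|v|\le R+1 .$$

Let $H'$ be the image of $H''$ under $\Phi$. By Lemma 5, it satisfies the same bound and has the required support. By (4),
$$p_d(v;\phi_{1/N}*H'-H)=\mathbb E\,p_d(v+Z/N;H'-H)+\mathbb E\,[p_d(v+Z/N;H)-p_d(v;H)] .$$
For $|v|\le R$, the first term is at most $Cab^{2J}/N+a\Pr(|Z|>N)$ in absolute value. The second is at most $Ca/N$ by Lemma 1. ∎

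### Proof of Lemma 4

Put $\rho=h^{\alpha+r}\log^{2J}(1/h)$, and choose a power of two $N\in[h^{-r},2h^{-r})$. Suppose first that $\alpha>0$. Take $\Lambda$ and $H$ from Lemma 2, and take $H'$ from Lemma 3 with $a=Ch^\alpha$.

We discretize $\Lambda$ by moment matching, following Ghosal and van der Vaart (2001), but we match only near $V$. Cover $V$ by at most $Ch^{-r}$ balls of radius $h/(4J)$ with centers $v^{(i)}$. Let $L=\lceil(\alpha+r)\log_2(1/h)\rceil$. Consider the following quantities:

* the mass of $\Lambda$;
* the values $W(v^{(i)};\phi_h*\Lambda)$;
* the partial derivatives of order less than $L$ of each $p_d(\cdot;\phi_h*\Lambda)$ at each $v^{(i)}$.

These are integrals of at most $Ch^{-r}L^J$ bounded functions with respect to $\Lambda$. Hence a nonnegative measure $\Lambda'$ on at most $Ch^{-r}L^J$ points of $[-R_1,R_1]^J$ reproduces all of them.

Let $V^+$ be the closed $h/(4J)$-neighborhood of $V$. Every $v\in V^+$ has the form $v^{(i)}+y$ with $\sum_j|y_j|\le h/2$. For any such $y$, Taylor's theorem and Lemma 6 give
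$$|p_d(v^{(i)}+y;\phi_h*(\Lambda'-\Lambda))|\le2^{J+1}h^{-L}\sum_{l_1+\cdots+l_J=L}|y^l|\le2^{J+1}2^{-L}\le Ch^{\alpha+r}.$$
The function $W(\cdot;\phi_h*(\Lambda'-\Lambda))$ vanishes at $v^{(i)}$, so by (1) it is also bounded by $Ch^{\alpha+r}$ on $V^+$.

Define $F^*=\phi_h*\Lambda'+\phi_{1/N}*H'$. This is a probability mixture with the stated number of components, locations, and scales. We have
$$F^*-F_0=\phi_h*(\Lambda'-\Lambda)+(\phi_{1/N}*H'-H)+(\phi_h*\Lambda+H-F_0).$$
For the last two terms, Lemmas 2 and 3 bound $|p_d|$ by $C\rho$ on $\{|v|\le R\}$. By (1), the same is true of $|W|$. Consequently,
$$|p_d(v;F^*-F_0)|+|W(v;F^*-F_0)|\le C\rho,\qquad v\in V^+. \tag{6}$$

If $\alpha=0$, apply Lemma 3 to $H=F_0$ and put $F^*=\phi_{1/N}*H'$. Then (6) holds with $V^+=\{|v|\le R\}$.

Now let $(\theta,F)$ be as in the statement, and write $v(x)=v(x;\theta,F)$. By (6), $\sup_x|W(v^0(x);F-F_0)|\le C\rho$. Lemma 1 then gives
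$$\sup_x|v(x)-v^0(x)|\le C\rho. \tag{7}$$
If $\alpha>0$, then $\rho=o(h)$ because $r\ge1$. If $\alpha=0$, then $\rho=o(1)$. In both cases $v(x)\in V^+$ for small $h$. Finally,
$$|p_d(v(x);F)-p_d(v^0(x);F_0)|\le\|F-F^*\|_1+|p_d(v(x);F^*-F_0)|+C|v(x)-v^0(x)|\le C\rho .$$
The first inequality uses the Lipschitz property of $p_d(\cdot;F_0)$. ∎

### Proof of Theorem 1

Put $h=n^{-1/(2\alpha+3r)}$ and $\eta=h^{\alpha+r}(\log n)^{2J+\tau/2}$, so that $\delta_n=\eta\sqrt{\log n}$. The argument uses only that
$$n^{-1/(2\alpha+3r)}\le h\le n^{-c}. \tag{8}$$
This implies $h^{-r}\le n^{1/3}$ and $h^{-r}(\log n)^{4J+\tau}\le n\eta^2=o(n)$. We verify the conditions of Lemma 7 for large $n$.

*Step 1: prior mass.* Let $F^*$ from Lemma 4 have parameters $(\omega_k^*,\mu_k^*,\sigma_k^*)_{k\le m}$, labeled so that $\omega_m^*\ge1/m$. Note that $m\le n$. With $\xi=n^{-3}$, consider the event that there are $m$ components and
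$$|\theta-\theta_0|\le\xi,\qquad|\mu_k-\mu_k^*|\le\xi,\qquad\omega_k-\omega_k^*\in[\xi,2\xi]\ \ (k<m),$$
$$|\log(\sigma/h^r)|\le\xi,\qquad|\log(\tilde\sigma_kh^r/\sigma_k^*)|\le\xi .$$
On this event $\|F-F^*\|_1\le Cn^{-2}$ by Lemma 6. Lemma 4 therefore gives $\sup|p-p_0|\le C\eta$. Since $p_0\ge c$,
$$\sum_dp_0^2/p=1+\sum_d(p-p_0)^2/p\le1+C\eta^2 .$$

We bound the prior probability of the event factor by factor.

* All weights, including $\omega_m$, are at least $\xi$, and $\Gamma(\underline a/m)\le Cm$. So the Dirichlet density is at least $c(Cm)^{-m}\xi^{\underline a}$, and the condition on the weights has probability at least
$$c\,(Cm)^{-m}\xi^{\underline a+m-1}. \tag{9}$$
* The conditions on $\theta$ and the $\mu_k$ have probability at least $e^{-Cm\log n}$.
* Since $\sigma_k^*/h^r\in[1/2,n]$, the condition on each $\tilde\sigma_k$ has probability at least $e^{-C\log^2n}$ under either prior.
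* The condition on $\sigma$ has probability at least $e^{-C(h^{-r}+\log^2n)}$ under either prior.
* The number of components has probability $\Pi(m)\ge e^{-Cm(\log n)^\tau}$.

Since $m\le Ch^{-r}(\log n)^J$, the product is at least $\exp\{-Ch^{-r}(\log n)^{J+2+\tau}\}\ge e^{-Cn\eta^2}$. This proves condition (i) of Lemma 7.

*Step 2: entropy.* For $\bar m\le n$ and $b\in[0,\infty]$, define
$$S(\bar m,b)=\{m\le\bar m,\ |\theta|\le n,\ |\mu_k|\le n,\ -b\le\log\sigma_k\le n\ \ \forall k\le m\}.$$
Let $b<\infty$. Take two points of this set with the same $m$ whose coordinates $(\theta,\omega_k,\mu_k,\log\sigma_k)$ differ by at most $\xi'$.

By Lemma 6, $\|F-F'\|_1\le Cne^b\xi'$. The indices are bounded by $Cn$, so by Lemma 1 they differ by at most $Cn^2e^b\xi'$. The densities of $\epsilon_j-\epsilon_d$ are bounded by $e^b$, so the CCPs differ by at most $Cn^2e^{2b}\xi'$. Also,
$$d_H^2(q,q')\le\int|q-q'|\,d\lambda\le\sum_t\int|p(d_t|x_t)-p'(d_t|x_t)|\,d\lambda, \tag{10}$$
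and $\lambda$ has mass $(J+1)^T$. Take $\xi'=cn^{-3}e^{-2b}$. It follows that $S(\bar m,b)$ can be covered by Hellinger balls of radius $n^{-1/2}$ whose number has logarithm at most
$$C\bar m(b+\log n). \tag{11}$$

*Step 3: choice of the sieve.* Let $\bar m=\lceil C'n\eta^2\rceil$ for a large constant $C'$. The tails of the priors give
$$\Pi(S(\bar m,\infty)^c)\le Ce^{-c\bar m}+C\bar me^{-cn}.$$
For any prescribed $C''$, this is less than $e^{-C''n\eta^2}$ if $C'$ and $n$ are large enough.

*Inverse gamma priors.* Take $S=S(\bar m,2\log n)$. If $\sigma_k<n^{-2}$, then $\sigma<1/n$ or $\tilde\sigma_k<1/n$. So the lower bound on the scales removes prior mass at most $C\bar me^{-cn}$. The bound (11) is at most $Cn\delta_n^2$, and Lemma 7 applies with $\delta=\delta_n$.

*Log-normal priors with Assumption 4.* Take $S=S(\bar m,\infty)$ and put $\underline\sigma=n^{-2/\kappa}$. For $(\theta,F)\in S$, define $F'$ by replacing each $\sigma_k$ with $\max(\sigma_k,\underline\sigma)$. Couple $\epsilon\sim F$ and $\epsilon'\sim F'$ by using the same component label and the same $Z$, independently of $x_t$. Then $|\epsilon-\epsilon'|\le\underline\sigma|Z|$.

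The function $\psi$ is 2-Lipschitz in $\epsilon$, so Lemma 1 shows that the two indices differ by at most $C\underline\sigma$. The two optimal choices at $x_t$ can thus differ only if, for some $j\ne d$,
$$|v_j(x_t;\theta,F)-v_d(x_t;\theta,F)+\epsilon_j-\epsilon_d|\le C\underline\sigma(1+|Z|).$$
Condition on the label and $Z$, apply Assumption 4, and integrate. This gives
$$\mathbb E_0\sum_d|p(d|x_t;\theta,F)-p(d|x_t;\theta,F')|\le C\underline\sigma^\kappa=Cn^{-2}.$$
Since $q_0$ is bounded away from zero, $\lambda$ is at most a constant times the data generating distribution. So (10) gives $d_H^2(q_{\theta,F},q_{\theta,F'})\le Cn^{-2}$.

Thus $S$ lies within Hellinger distance $n^{-1/2}$ of $S(\bar m,(2/\kappa)\log n)$. By (11), its entropy at radius $\delta_n\ge2n^{-1/2}$ is at most $Cn\delta_n^2$. Lemma 7 applies with $\delta=\delta_n$.

*Log-normal priors in general.* Take $S=S(\bar m,b)$ with $b=C'\sqrt n\,\eta$. The lower bound on the scales removes prior mass at most $C\bar me^{-cb^2}$, which is small enough for large $C'$. The bound (11) is at most $C(n\eta^2)^{3/2}\le Cn(n^{1/4}\delta_n^{3/2})^2$. Lemma 7 applies with $\delta=n^{1/4}\delta_n^{3/2}$.

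In each case the bounds $4/n^2$ are summable, which gives almost sure convergence. ∎

### Proof of Corollary 1

Define $h$ by $h^{\alpha+r}=\max\{n^{-(\alpha+r)/(2\alpha+3r)},e_n\}$. Then (8) holds. When the CCPs are computed with $\hat G$, Lemma 1 adds at most $Ce_n\le Ch^{\alpha+r}$ to (7). Hence Lemma 4 remains valid. The products $q_{\theta,F}$ are still probability densities with respect to $\lambda$, which is formed from the true transitions. The rest of the proof of Theorem 1 is unchanged. ∎

### Proof of Theorem 2

We first construct perturbations of the density that have a prescribed effect on $W$. On $\mathbb R^r$, let $e_1,\ldots,e_r$ be the unit vectors and let $e_0=-(1,\ldots,1)$. Let $D_j$ be the derivative in direction $e_j$. Let $\zeta$ be a smooth probability density supported in $[-R-2,-R-1]^{J-r}$; it is omitted if $r=J$. For a smooth compactly supported function $b$ on $\mathbb R^r$, put
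$$g_b(\epsilon)=(-1)^r(D_0D_1\cdots D_rb)(-\epsilon_{1:r})\,\zeta(\epsilon_{r+1:J}).$$
Then $\int g_b=0$.

Let $|v|\le R$. On the support of $g_b$, every alternative $j>r$ is strictly worse than alternative $0$. For $d\le r$, alternative $d$ is optimal exactly when
$$-\epsilon_{1:r}=v_{1:r}+\sum_{j\le r,\ j\ne d}y_je_j\qquad\text{with all }y_j\ge0 .$$
This change of variables has Jacobian one in absolute value. Each of the $r$ integrations over $y_j\in[0,\infty)$ removes $D_j$ and contributes a factor $-1$. Using also (1), we get
$$p_d(v;g_b)=D_db(v_{1:r})\ \ (d\le r),\qquad p_d(v;g_b)=0\ \ (d>r),\qquad W(v;g_b)=b(v_{1:r})-b(0). \tag{12}$$

Let $h=n^{-1/(2\alpha+3r)}$. The cube in condition (ii) lies in $[-R,R]^r$. It contains $I\ge ch^{-r}$ disjoint open cubes $y^{(i)}+(0,h)^r$. Fix a smooth nonzero $b$ with compact support in $(0,1)^r$. For $w\in\{0,1\}^I$ and a small constant $a>0$, put
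$$b_w(y)=a\,h^{\alpha+r+1}\sum_iw_i\,b\big((y-y^{(i)})/h\big),\qquad f_w=f_0+g_{b_w}.$$
The function $g_{b_w}$ is supported in $[-R_1,R_1]^J$. Its derivatives of order $k\le\lceil\alpha\rceil$ are bounded by $Cah^{\alpha-k}$. For $\alpha>0$, the increments of its derivatives of order $s$ are thus at most
$$Ca\min(h^{\alpha-s},h^{\alpha-s-1}|y|)\le Ca|y|^{\alpha-s}.$$
For small $a$, therefore, $f_w$ is the density of a distribution $F_w$ that satisfies the density conditions of Assumption 2 with constant $2A$.

By (12) and Lemma 1, the index under $(\theta_0,F_w)$ differs from $v^0$ by at most $Cah^{\alpha+r+1}$. The functions $p_d(\cdot;F_w)$ are uniformly Lipschitz. Hence, uniformly in $x$ and $w$,
$$p(d|x;\theta_0,F_w)=p_0(d|x)+p_d(v^0(x);g_{b_w})+O(ah^{\alpha+r+1}). \tag{13}$$
In particular, $F_w\in\mathcal F$ for large $n$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides $w^{(0)}=0,w^{(1)},\ldots,w^{(L)}$, with $L\ge2^{I/8}$, any two of which differ in at least $I/8$ coordinates. Apply (12) and (13) with $d=1$, condition (ii), and $\int(D_1b)^2>0$. For any two of these vectors and large $n$,
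$$\|P(\theta_0,F_w)-P(\theta_0,F_{w'})\|\ge cah^{\alpha+r}-Cah^{\alpha+r+1}\ge cah^{\alpha+r}/2 .$$

By the chain rule and (13), the Kullback–Leibler divergence of the distribution of $D^n$ under $F_w$ from that under $F_0$ is at most
$$nT\sup_x\sum_d\frac{[p(d|x;\theta_0,F_w)-p_0(d|x)]^2}{p_0(d|x)}\le Ca^2nh^{2(\alpha+r)}=Ca^2h^{-r}.$$
For small $a$, this is at most $(\log L)/16$. Under this bound, Fano's inequality (Tsybakov, 2009, Theorem 2.5) shows that every estimator errs by at least half the separation, under one of the hypotheses, with probability bounded away from zero. ∎

### Proof of Theorem 3

Let $O$ be the set of $\epsilon$ for which $\max_j(v_j+\epsilon_j)$ is attained only once for every $v\in V\cup\{0\}$. Since $V$ is finite and $F_0$ has a density, $F_0(O)=1$. By moment matching, there are finitely many points $\mu_1^*,\ldots,\mu_m^*\in O$ and weights $\omega_k^*$ that reproduce the $F_0$-integrals of $1$, $1_{E_d(v)}$, and $\psi(v,\cdot)$ for all $d$ and $v\in V$. There is $\Delta>0$ such that, within distance $\Delta$ of each $\mu_k^*$, these indicators are constant and the functions $\psi(v,\cdot)$ are affine.

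For small $\xi$, consider $\theta$ and a mixture $F$ with $m$ components such that
$$\sup|u(\cdot;\theta)-u(\cdot;\theta_0)|\le\xi,\quad|\omega_k-\omega_k^*|\le2m\xi,\quad|\mu_k-\mu_k^*|\le\xi,\quad\sigma_k\le\frac{\Delta}{4\log(1/\xi)} . \tag{14}$$
By (4), $\mathbb E[(1+|Z|)1\{\sigma_k|Z|>\Delta/2\}]\le C\xi$. The function $\psi(v,\cdot)$ is Lipschitz and is affine near $\mu_k^*$, and $\mathbb EZ=0$. Hence
$$|\mathbb E\,\psi(v,\mu_k+\sigma_kZ)-\psi(v,\mu_k^*)|\le C\xi,\qquad v\in V .$$
It follows that $|W(v;F-F_0)|\le C\xi$ on $V$. By Lemma 1, the index differs from $v^0$ by at most $C\xi$.

For small $\xi$, on the event $\sigma_k|Z|\le\Delta/2$, the choice at $(v(x;\theta,F),\mu_k+\sigma_kZ)$ is therefore the choice at $(v^0(x),\mu_k^*)$. Thus $\sup|p-p_0|\le C\xi$. Because $X$ is finite, the positive values of $p_0$ are bounded away from zero. So the quantity $\chi$ in Lemma 7 is at most $1+C\xi$.

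For (a), take $\xi=1/n$. The scale restriction in (14) holds if all $\tilde\sigma_k\le1$ and $\sigma\le\Delta/(4\log n)$. This has probability at least $n^{-C}$ under either prior. Since $m$ is fixed, (9) and Assumption 1 show that (14) has probability at least $n^{-C}$. By (10), the set of all CCPs can be covered by $n^C$ Hellinger balls of radius $n^{-1/2}$. Lemma 7 applies with $S$ equal to the whole parameter space and $\eta=\delta=\sqrt{\log n/n}$.

For (b), the event (14) has positive prior probability for every fixed small $\xi$. Hence for any fixed $\eta=\delta>0$ and large $n$, Lemma 7 applies with $C_0=C_2=1$. The resulting $M$ does not depend on $\delta$, which proves consistency. ∎

### Intermediate results

**Lemma 5.** *There are a finite union $B\subset[-R_1,R_1]^J$ of cubes $z+[0,1)^J$, $z\in\mathbb Z^J$, and a map $\Phi:\mathbb R^J\to B$ such that (i) $\Phi$ translates each cube $z+[0,1)^J$, $z\in\mathbb Z^J$, onto a cube of $B$; (ii) $\Phi$ is the identity on $B$; (iii) for all $d$ and $|v|\le R+1$, $\epsilon\in E_d(v)$ if and only if $\Phi(\epsilon)\in E_d(v)$.*

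*Proof.* For $z\in\mathbb Z^J$, sort $z_0=0,z_1,\ldots,z_J$. Whenever a gap between consecutive values exceeds $2R+4$, shorten it to $2R+4$. Keep the order and keep the zeroth coordinate at zero. The resulting vector $z^*$ satisfies $|z^*|\le J(2R+4)$ and $(z^*)^*=z^*$. Put $\Phi(z+y)=z^*+y$ for $y\in[0,1)^J$, and let $B=\Phi(\mathbb R^J)$. Then (i) and (ii) hold.

For each pair $j,d$, either $\Phi$ leaves $\epsilon_j-\epsilon_d$ unchanged, or the old and new differences have the same sign and both exceed $2R+3$ in absolute value. Since $|v_j-v_d|\le2R+2$, the truth of each inequality defining $E_d(v)$ is unchanged. ∎

**Lemma 6.** *For every finite signed measure $\Lambda$ and every multi-index $l$,*
$$|\partial_v^l\,p_d(v;\phi_h*\Lambda)|\le2^J\,l!\,h^{-(l_1+\cdots+l_J)}\|\Lambda\|_1 .$$
*Moreover,*
$$\|\phi(\cdot;\mu,\sigma)-\phi(\cdot;\mu',\sigma')\|_1\le C\big(|\mu-\mu'|/\sigma+|\log(\sigma/\sigma')|\big).$$

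*Proof.* The univariate density $\phi$ is entire, and $\int_{\mathbb R}|\phi(z+iy)|\,dz=1/\cos y\le2$ for $|y|\le1$. Cauchy's formula on circles of radius one gives $\int|\phi^{(k)}|\le2\,k!$. For the first claim, differentiate under the integral in
$$p_d(v;\phi_h*\Lambda)=\int\!\!\int_{E_d(0)}\phi(y;v+\mu,h)\,dy\,d\Lambda(\mu).$$
The second claim follows by differentiating in $\mu$ and $\log\sigma$, since $\phi'$ and $(z\phi(z))'$ are integrable. ∎

The last lemma is a version of the argument of Ghosal, Ghosh and van der Vaart (2000). Define
$$\chi(\theta,F)=\sup_x\sum_{d:\,p_0(d|x)>0}\frac{p_0(d|x)^2}{p(d|x;\theta,F)}.$$

**Lemma 7.** *Let $\eta\le\delta$ and $n\eta^2\ge\log n$. Suppose (i) $\Pi(\chi\le1+C_0\eta^2)\ge e^{-C_0n\eta^2}$; (ii) $\Pi(S^c)\le e^{-(C_1+2)n\eta^2}$, where $C_1=(T+1)C_0+2$; (iii) the densities $q_{\theta,F}$, $(\theta,F)\in S$, can be covered by $e^{C_2n\delta^2}$ Hellinger balls of radius $\delta$. Then, for $M$ depending only on $C_0,C_2,T$,*
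$$\mathbb E_0\,\Pi(\|P(\theta,F)-P_0\|>M\delta\mid D^n)\le4/n^2 .$$

*Proof.* We first compare $\|\cdot\|$ with the Hellinger distance. Let $\pi$ and $\pi_0$ be the densities of $x_t$ under $q=q_{\theta,F}$ and $q_0$ with respect to a common measure. Taking marginals does not increase the Hellinger distance. Hence, in $L^2$ over $(x,d)$,
$$\|\sqrt{\pi_0}(\sqrt p-\sqrt{p_0})\|_2\le\|\sqrt{\pi p}-\sqrt{\pi_0p_0}\|_2+\|(\sqrt\pi-\sqrt{\pi_0})\sqrt p\|_2\le2d_H(q,q_0).$$
Since $|p-p_0|\le2|\sqrt p-\sqrt{p_0}|$, we get $\|P-P_0\|\le4\sqrt T\,d_H(q,q_0)$.

Let $\mathcal L_n$ be the product of $q/q_0$ over the $n$ trajectories. Successive conditioning gives $\mathbb E_0\mathcal L_n^{-1}\le\chi^{nT}$. Let $\Pi'$ be the prior conditioned on the event in (i). By Jensen's inequality,
$$\mathbb E_0\Big(\int\mathcal L_n\,d\Pi'\Big)^{-1}\le\int\mathbb E_0\mathcal L_n^{-1}\,d\Pi'\le e^{TC_0n\eta^2}.$$
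By Markov's inequality and (i), $\int\mathcal L_n\,d\Pi\ge e^{-C_1n\eta^2}$ outside an event of probability at most $e^{-2n\eta^2}$.

Choose $L$ with $L^2/8=\max(C_1,C_2)+2$, and put $M=4\sqrt T(L+1)$. Any ball in (iii) that meets $\{q:d_H(q,q_0)>(L+1)\delta\}$ has its center farther than $L\delta\ge2\delta$ from $q_0$. Take the maximum of the tests of $q_0$ against these balls. Its type I error is at most $e^{(C_2-L^2/8)n\delta^2}$. Its type II error on these balls is at most $e^{-L^2n\delta^2/8}$.

By Fubini's theorem, the expected posterior probability in the statement is at most
$$e^{-2n\eta^2}+e^{(C_2-L^2/8)n\delta^2}+e^{C_1n\eta^2}\big[e^{-L^2n\delta^2/8}+\Pi(S^c)\big]\le4e^{-2n\eta^2}\le4/n^2 .$$
∎
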